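# ON THE BEST APPROXIMATION FACTORS FOR PACKING PROBLEMS SUBJECT TO BUDGETS WITH ECONOMIES OF SCALE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper determines, including the leading constant, how closely a linear program with nonnegative coefficients can be solved in polynomial time once a separable, nondecreasing, concave budget constraint is added. With $m$ constraints and costs proportional to $x^\alpha$, $0\le\alpha<1$, the best factor is asymptotic to $\left(\ln m/((1-\alpha)\ln\ln m)\right)^{1-\alpha}$, unless P = NP. This is a case of one formula which covers every family of cost curves that is closed under changes of units and meets mild computability conditions. When all $m$ constraints may have such economies of scale, with $0<\alpha<1$, the best factor is asymptotic to $\kappa_\alpha(\ln m)^{1/\alpha-1}$ for an explicit constant $\kappa_\alpha$. Each factor is attained by solving one linear program and rounding its solution. An example shows where the loss arises.

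## 1. INTRODUCTION

The subject of this paper is the problem

$$
\text{(B)}\qquad \max\ cx\quad\text{subject to:}\quad Ax\le b,\qquad \sum_{j=1}^n f_j(x_j)\le b_0,\qquad x\ge0,
$$

where $A\ge0$, $c\ge0$, the right-hand sides are positive, and each $f_j$ is a *cost curve*. By this we mean a concave nondecreasing function on $[0,\infty)$ with $f(0)=0$. A jump at zero, or set-up charge, is allowed. After its rows are scaled, B is a case of the problem with several budgets,

$$
\text{(C)}\qquad \max\ cx\quad\text{subject to:}\quad \sum_{j=1}^n f_{ij}(x_j)\le1\quad(i=1,\dots,m),\qquad x\ge0,
$$

in which every $f_{ij}$ is a cost curve. Feasible regions are assumed bounded. Activity $j$ *occurs* in row $i$ if $f_{ij}$ is not identically zero. We write $d$ for an upper bound on the number of rows in which any one activity occurs; $d=m$ is always permitted. An algorithm has *factor* $r$ if it returns a feasible point worth at least $1/r$ of the optimum.

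Hillestad (10) showed that a linear program with one concave budget can be solved by searching the edges of the polyhedron, and identified the number of edges as the main obstacle. Hillestad and Jacobsen (11, 12) developed the theory for one and for several such constraints. Their exact methods, and the branch and bound methods of Falk and Soland (8, 21), carry no polynomial time bound. Local solutions carry no guarantee of quality: the point $(1,0)$ locally maximizes $x_1+Mx_2$ subject to $\sqrt{x_1}+\sqrt{x_2}\le1$, however large $M$ is. Aubin and Ekeland (2) and Udell and Boyd (22) give additive bounds on the error of convexifying a separable problem. Magnanti and Stratila (13) reduce separable concave costs to piecewise linear ones, which leaves a fixed-charge problem to be solved. We ask how much of the optimum can be guaranteed without enumeration, and how this depends on the strength of the economies of scale.

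Let $\mathcal F$ be a nonempty family of nonzero cost curves which is closed under changes of units, $f(x)\mapsto af(a'x)$ with $a,a'>0$. For $t\ge1$ put

$$
R(t)=\sup_{f\in\mathcal F,\ u>0}\ \frac{t\,f(u/t)}{f(u)} .
$$

This is the largest factor by which average cost rises when an activity is run at $1/t$ of its former level. We have $R(1)=1$, $R$ is nondecreasing, and $R(t)/t$ is nonincreasing. Hence $R$ is continuous, and for $m\ge3$ we may define

$$
\rho(m)=R(\tau),\qquad\text{where } \tau\ge 1 \text{ solves }\quad \tau\,(1+\ln R(\tau))=\ln m. \tag{1.1}
$$

Note that $\rho(m)\le\tau\le\ln m$, and that $\tau\to\infty$ with $m$.

For rational $0\le\alpha<1$, let $\mathcal F_\alpha$ consist of the curves with $f(\theta x)\le\theta^\alpha f(x)$ for $0<\theta\le1$. It contains the linear curves and $x^\alpha$, where $x^0$ stands for a unit set-up charge. Here $R(t)=t^{1-\alpha}$, so that

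$$
\rho(m)\sim\Big(\frac{\ln m}{(1-\alpha)\ln\ln m}\Big)^{1-\alpha}.
$$

The family $\mathcal F_0$ contains all nonzero cost curves. For $0<\alpha<1$ we also put

$$
\beta=\frac1\alpha-1,\qquad 
\kappa_\alpha=\frac{(1+\beta)^{1+\beta}}{\beta^\beta}\ \min_{z>0}\frac{e^z-1}{z^{1+\beta}}. \tag{1.2}
$$

Two computability conditions are assumed throughout. First, $R$ and the numbers $u_j,a_{ij}$ of Section 2 can be computed to any prescribed relative accuracy in polynomial time. Second, for fixed $\varepsilon>0$ and a given integer $t$, one can write down in time polynomial in $t$ a curve $f\in\mathcal F$ with

$$
f(1)=1,\qquad t f(1/t)\ge(1-\varepsilon)R(t). \tag{1.3}
$$

For $\mathcal F_\alpha$ the curve $x^\alpha$ serves.

Theorems 2, 4 and 5 establish the following, provided P $\ne$ NP.

* For B with curves from $\mathcal F$, the best factor attainable in polynomial time is $(1+o(1))\rho(m)$.
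* For C with curves from $\mathcal F_\alpha$, $0<\alpha<1$, it is $(1+o(1))\kappa_\alpha(\ln m)^\beta$.
* Both statements hold with $d$ in place of $m$, as $d\to\infty$, with no bound on the total number of rows.

As a corollary, the best factor for maximizing Euclidean length over $\{x\ge0: Ax\le b\}$, with $A\ge0$, is asymptotic to $2.485\ldots\sqrt{\ln m}$.

The sign and monotonicity assumptions cannot simply be dropped. If $A$ may have negative entries, take a family of triples on $3k$ elements. Require the levels of the triples containing each element to sum to $x_0\le1$, and allow $k$ set-ups. Then $x_0>0$ is possible exactly when there is an exact cover, so no finite factor is attainable unless P = NP. If costs may decrease, the budget $\sum(x_j-x_j^2)\le0$ on the unit cube forces binary solutions. The problem then includes maximum independent set, which is NP-hard to approximate within $n^{1-\varepsilon}$ (23).

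Several of the tools are borrowed. The relaxation by chords is that of (8, 21). The rounding follows Raghavan and Thompson (19) and Raghavan (18), with alterations as in Bansal, Korula, Nagarajan and Srinivasan (3). The closest algorithmic work known to us is by El Housni, Foussoul and Goyal (7). They round a similar relaxation of a bilinear program over two packing polytopes and lose $O(\ln m/\ln\ln m)$ for each. Makarychev and Sviridenko (14) obtain Poisson constants for the opposite case of diseconomies of scale.

On the side of hardness, Chuzhoy, Guruswami, Khanna and Talwar (5) proved a bound of order $\ln m/\ln\ln m$ for routing with congestion, under an assumption stronger than P $\ne$ NP. Our reductions follow the plan used for set cover by Feige (9) and Moshkovitz (15), and Section 3 adapts the splitting method of Naor, Schulman and Srinivasan (17). What we believe to be new is the dependence of the factor on the cost curves, the constant $\kappa_\alpha$, and the lower bounds that match them.

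## 2. CHORDS AND ROUNDING

Let $u_j$ be the largest level at which activity $j$ can be run alone in C. Delete the activities with $u_j=0$, and put $a_{ij}=f_{ij}(u_j)\in[0,1]$. Replacing each curve by its chord gives the linear program

$$
\text{(C1)}\qquad Z=\max\Big\{\sum_j c_ju_jy_j:\ \sum_j a_{ij}y_j\le1\ \ (i=1,\dots,m),\quad 0\le y\le1\Big\}.
$$

If $x$ is feasible for C, then $y_j=x_j/u_j$ is feasible for C1, because $f_{ij}(x_j)\ge a_{ij}y_j$ by concavity. Thus $Z$ is an upper bound on the optimum of C.

The next theorem converts a solution of C1 into a solution of C in which activity $j$ is run in whole lots of size $u_j/t$.

**THEOREM 1.** *Let $y$ be feasible for* C1, *and let $t\ge1$ and $p>0$. For each row $i$ let $\lambda_i,\eta_i,z_i$ be positive numbers such that*

$$
f_{ij}(u_j/t)\le a_{ij}/\lambda_i\quad\text{and}\quad a_{ij}\le\eta_i\qquad\text{whenever }y_j>0 .
$$

*Put*

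$$
\varphi_i=\exp\Big(z_i+\frac{p(e^{z_i}-1)-z_i\lambda_i}{\eta_i}\Big),\qquad \varphi=\max_j\sum_{i\in I(j)}\varphi_i,
$$

*where $I(j)$ is the set of rows in which $j$ occurs. Then a feasible point $x$ of* C *with*

$$
cx\ge\frac pt\,(1-\varphi)\sum_jc_ju_jy_j
$$

*can be found deterministically in polynomially many operations.*

Proof

Let the $N_j$ be independent random integers, equal to $\lfloor py_j\rfloor$ or $\lceil py_j\rceil$, with mean $py_j$. Put $Y_i=\sum_ja_{ij}N_j$, and call row $i$ overloaded if $Y_i>\lambda_i$. Set $x_j=0$ if $j$ occurs in an overloaded row, and $x_j=N_ju_j/t$ otherwise.

The left side of an overloaded row of C is then zero. Cost curves are subadditive, so the left side of any other row is at most $\sum_jN_jf_{ij}(u_j/t)\le Y_i/\lambda_i\le1$. Hence $x$ is feasible. Moreover

$$
t\,cx\ \ge\ \Phi=\sum_jc_ju_jN_j\Big(1-\sum_{i\in I(j)}e^{z_i(Y_i-\lambda_i)/\eta_i}\Big), \tag{2.1}
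$$

since the bracket is always at most 1, and is negative when $j$ occurs in an overloaded row.

Write each $N_j$ as a sum of independent zero-one variables, all but one of which are constant. For $0\le a\le\eta_i$, convexity gives $e^{z_ia/\eta_i}-1\le(a/\eta_i)(e^{z_i}-1)$. So if $X$ is one of these variables, independence gives

$$
\mathbb E\big[Xe^{z_iY_i/\eta_i}\big]
\le \mathbb E[X]\;e^{z_i}\exp\Big(\frac{e^{z_i}-1}{\eta_i}\sum_k a_{ik}\,py_k\Big)
\le\mathbb E[X]\;\varphi_i\,e^{z_i\lambda_i/\eta_i}.
$$

Summing yields $\mathbb E\Phi\ge p(1-\varphi)\sum_jc_ju_jy_j$.

Now fix $N_1,\dots,N_n$ in turn, each time choosing the value which makes the conditional expectation of $\Phi$ larger. Each such expectation is a sum of at most $n(d+1)$ products of expectations in one variable, and can be evaluated directly. At the end $\Phi$ is at least its original expectation. ∎

The procedure is therefore as follows. Its parameters are chosen in the proof of Theorem 2, which also adds a preliminary test in the case of problem B.

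(1) Compute the $u_j$ and $a_{ij}$, and solve C1 to obtain $y$.

(2) For $j=1,\dots,n$, round $py_j$ to $N_j$ in the direction which gives the larger conditional expectation of (2.1).

(3) Set $x_j=N_ju_j/t$, and then shut down every activity which occurs in an overloaded row.

We describe the computation in exact arithmetic. In finite precision one rounds $u_j$ and $\lambda_i$ down and $a_{ij}$ up (not beyond 1), and evaluates the expectations approximately. Feasibility remains exact, and the loss in value can be absorbed in the $\varepsilon$ below.

**THEOREM 2.** *Fix $\varepsilon>0$. For all sufficiently large $d$, a feasible point $x$ can be found in deterministic polynomial time such that*

(a) *$Z\le(1+\varepsilon)\,\rho(d)\;cx$, for problem* B *with curves from a fixed family $\mathcal F$;*

(b) *$Z\le(1+\varepsilon)\,\kappa_\alpha(\ln d)^\beta\,cx$, for problem* C *with curves from $\mathcal F_\alpha$, where $0<\alpha<1$ is fixed.*

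Proof

Put $L=\ln d$. It suffices to obtain the factor $1+O(\varepsilon)$ for small $\varepsilon$.

(a) Suppose first that $R^*=\sup R$ is finite. Let $y$ solve C1, and take $x_j=u_jy_j/R^*$. The linear rows hold. The budget holds because $f(\theta u)\le\theta R^*f(u)$ for $0\le\theta\le1$. The value is $Z/R^*$, and $\rho(d)\to R^*$.

Now let $R$ be unbounded. Write $\rho=\rho(d)$, with $\tau$ as in (1.1). Then $\rho\to\infty$ and $\tau=o(L)$.

If some $c_ju_j\ge Z/\rho$, run that activity alone. Otherwise take an optimal $y$ and set $y_j=0$ for every activity whose coefficient in the budget row of C1 exceeds $\rho^{-1/2}$. These $y_j$ sum to at most $\sqrt\rho$, so the value lost is at most $Z/\sqrt\rho$. Apply Theorem 1 with

$$
t=(1+\varepsilon)\tau,\qquad p=(1-\varepsilon)\tau/\rho .
$$

For a linear row take $\lambda_i=t$, $\eta_i=1$ and $z_i=\ln\rho$. Since $\tau\ln\rho=L-\tau$,

$$
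\ln\varphi_i\le\ln\rho+\tau-(1+\varepsilon)\tau\ln\rho=-(1+\varepsilon)L+o(L).
$$

For the budget row take $\lambda_i=\tau/\rho\ge1$, $\eta_i=\rho^{-1/2}$ and $z_i=\varepsilon$. This is permitted because $f(u/t)\le f(u/\tau)\le(\rho/\tau)f(u)$. The constant $\varepsilon'=\varepsilon-(1-\varepsilon)(e^\varepsilon-1)$ is positive, and $\ln\varphi_i\le\varepsilon-\varepsilon'\sqrt\rho$.

An activity occurs in at most $d=e^L$ rows, so $\varphi\to0$. Therefore

$$
cx\ge(1-o(1))\,\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac Z\rho .
$$

(b) For $K>0$ the function $(s-K)/s^{1+\beta}$ is largest at $s=K(1+\beta)/\beta$. Hence (1.2) is equivalent to

$$
\max_{s>0,\ z>0}\ \frac{s-K}{e^z-1}\Big(\frac zs\Big)^{1+\beta}=\frac1{\kappa_\alpha K^\beta}. \tag{2.2}
$$

Let $z$ attain the minimum in (1.2), and put

$$
K=L+\ln L+z,\qquad s=\frac{K(1+\beta)}\beta,\qquad t=\Big(\frac sz\Big)^{1+\beta},\qquad p=\frac{s-K}{e^z-1}.
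$$

Then $t\ge1$. Apply Theorem 1 to an optimal $y$, with $\lambda_i=t^\alpha=s/z$, $\eta_i=1$ and $z_i=z$ in every row. We obtain $\varphi_i=e^{z-K}=1/(dL)$, so $\varphi\le1/L$. By (2.2), $p/t=1/(\kappa_\alpha K^\beta)$. Since $K\sim L$, the result follows. ∎

## 3. FAMILIES OF TEST FUNCTIONS

The rows of the hard problems will be indexed by maps into $[D]=\{1,\dots,D\}$. We need about $e^K$ maps which achieve every pattern of agreement that a random map achieves with probability about $e^{-K}$. The leading constants in Section 4 depend on losing nothing in this exponent.

For $1/D\le q\le1$ put

$$
\Delta_D(q)=q\ln(qD)+(1-q)\ln\frac{1-q}{1-1/D}.
$$

This function increases from $0$ to $\ln D$.

**LEMMA 1.** *If $X$ is binomial with $k$ trials and success probability $1/D$, and $1/D\le q\le1$, then*

$$
\Pr[X\ge qk]\ge\frac{e^{-k\Delta_D(q)}}{D(k+1)^2}.
$$

Proof

Assume $k\ge1$ and let $j=\lfloor qk\rfloor$. We first show that $\Pr[X\ge j]\ge e^{-k\Delta_D(q)}/(k+1)$.

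If $j<k/D$, a mode of $X$ is at least $j$, and a mode has probability at least $1/(k+1)$. If $j\ge k/D$, then $\Pr[X=j]$ equals $e^{-k\Delta_D(j/k)}$ times the probability of $j$ successes at success probability $j/k$. The latter is the probability of a mode, and $\Delta_D(j/k)\le\Delta_D(q)$.

If $j=qk$ we are finished. Otherwise $j<k$ and $\Pr[X=j]\le kD\Pr[X=j+1]$. Thus $\Pr[X\ge j]\le D(k+1)\Pr[X\ge j+1]$. ∎

**THEOREM 3.** *Let $\Sigma$ be a nonempty finite set, $D\ge2$ a power of two, $S$ and $G$ positive integers, and $K\ge0$. There is a family $H$ of at most*

$$
|\Sigma|^2\,e^K\,(2DS)^{O(G\sqrt S)}
$$

*maps $\Sigma\to[D]$, constructible in time polynomial in this bound, with the following property. Let $T\subseteq\Sigma$ have at most $S$ elements and be partitioned into classes $T_1,\dots,T_G$. Let $o:T\to[D]$ be any map, and let $q_1,\dots,q_G\in[1/D,1]$ satisfy*

$$
\sum_g|T_g|\,\Delta_D(q_g)\le K .
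$$

*Then some $h\in H$ agrees with $o$ on at least $q_g|T_g|$ elements of $T_g$, for every $g$.*

Proof

The universal hash family of (4) has at most $4|\Sigma|^2$ maps $\Sigma\to[S^2]$, and any two elements collide under at most a fraction $1/S^2$ of them. One of these maps is therefore injective on $T$. By composition it suffices to treat $\Sigma=[S^2]$.

Put $r=\lceil\sqrt S\rceil$. A *task* consists of at most $r$ points of $[S^2]$, a class and a prescribed value for each point, and a demand in $\{0,\dots,r\}$ for each class. A map *meets* the task if, in every class, it takes the prescribed value at least as often as demanded. The *chance* of a task is the probability that a uniformly random map meets it. There are at most $M=(S^2GD+1)^r(r+1)^G$ tasks.

Take the smallest field of characteristic two with at least $\max(S^2,D)$ elements. Evaluate the polynomials of degree less than $r$ at $S^2$ points and keep $\log_2D$ bits of each value. This gives a list $\Omega$ of at most $(2S^2D)^r$ maps whose values at any $r$ points are independent and uniform. The fraction of $\Omega$ which meets a task thus equals its chance.

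For each integer $0\le k\le r\log_2D$, build a set $H_k\subseteq\Omega$ which meets all tasks of chance at least $2^{-k}$. By averaging, some member of $\Omega$ meets a fraction at least $2^{-k}$ of those not yet met. Greedy selection therefore gives $|H_k|\le2^k\lceil1+\ln M\rceil$.

Let $H$ consist of all maps obtained as follows. Cut $[S^2]$ into $r$ intervals, possibly empty. Choose $k_1,\dots,k_r$ in the above range with

$$
\sum_ik_i\le\Big\lceil \frac K{\ln2}+rG\log_2\big(D(r+1)^2\big)+r\Big\rceil. \tag{3.1}
$$

On the $i$th interval use a member of $H_{k_i}$. There are at most $(S^2+1)^r$ cuts and $(r\log_2D+1)^r$ vectors $(k_i)$. Together with (3.1) and the bound on $|H_k|$, this gives the stated size and time.

Given $T$, $o$ and the $q_g$, choose a cut with at most $r$ points of $T$ in each interval. Let $n_{ig}$ count the points of $T_g$ in interval $i$. Consider the task on that interval with prescribed values $o$ and demands $\lceil q_gn_{ig}\rceil$. Its chance is at least $D^{-r}$. By Lemma 1 it is also at least

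$$
\big(D(r+1)^2\big)^{-G}\exp\Big(-\sum_gn_{ig}\Delta_D(q_g)\Big).
$$

Let $k_i$ be the least integer for which the chance is at least $2^{-k_i}$. These integers lie in the allowed range and satisfy (3.1). Some member of $H$ therefore meets all $r$ tasks. ∎

In particular, take $S=t$, $G=1$, $q_1=1$ and $K\ge t\ln D$. Then every map from at most $t$ points of $\Sigma$ into $[D]$ extends to a member of $H$. We call such a family *$t$-universal*.

## 4. LOWER BOUNDS

An instance of *label cover* is a bipartite multigraph with sides $V,V'$ and no isolated vertices, a label set $\Sigma$, and a map $\pi:\Sigma\to\Sigma$ on each edge. A labeling $\ell$ satisfies the edge $(v,v')$ if $\pi(\ell(v))=\ell(v')$. The instance is *satisfiable* if some labeling satisfies every edge. It is *$\delta$-bad* if no labeling satisfies more than a fraction $\delta$ of the edges. It is NP-hard to distinguish satisfiable from $\delta$-bad instances in each of two settings.

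(I) $\delta=(\ln N)^{-k}$, where $k$ is any fixed constant and $N$ is the size of the instance, which bounds the numbers of edges and labels. This is due to Dinur and Steurer (6), building on (16).

(II) $\delta\in(0,1/2)$ is fixed, and $|\Sigma|$ and all degrees are at most $\delta^{-k_0}$, for an absolute constant $k_0$. This follows from the PCP theorem (1) and parallel repetition (20); see (9).

Both reductions use the following construction. Given $D\ge2$, let $Q$ be the least prime which is at least $D$ and at least every degree. For each $v'\in V'$, map $\mathbb Z_Q$ onto the edges at $v'$ as evenly as possible. No edge then receives more than a fraction $2/\deg v'$ of $\mathbb Z_Q$.

A *panel* is a triple $(v',a,a')$ with $a,a'\in\mathbb Z_Q$. For $i\in[D]$, its $i$th edge is the image of $a+ia'$. We write $v_i\in V$ for the other end of this edge and $\pi_i$ for its map. A random panel has $v'$ chosen in proportion to its degree and $a,a'$ uniform. Given $v'$, any two positions carry independent edges. The probability $\omega_v=\Pr[v_i=v]$ is positive and does not depend on $i$, and $\sum_v\omega_v=1$.

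Suppose a list $\Lambda_v\subseteq\Sigma$ is given for each $v\in V$. A panel is *clean* if the $D$ sets $\pi_i(\Lambda_{v_i})$ are pairwise disjoint.

**LEMMA 2.** *If the instance is $\delta$-bad and every list has at most $l$ elements, then a random panel fails to be clean with probability at most $2D^2l^2\delta$.*

Proof

Choose $v'$ in proportion to its degree, and two edges at $v'$ independently and uniformly. Let $\mu$ be the probability that the two projected lists intersect.

Label each $v\in V$ by a random element of its list. Independently, label each $v'$ by choosing a random edge at $v'$ and projecting a random element of the list at its other end. Where a list is empty use any label. The expected fraction of satisfied edges is at least $\mu/l^2$, so $\mu\le l^2\delta$.

For two positions of a random panel, the probability of an intersection is at most $4\mu$. There are fewer than $D^2/2$ pairs of positions. ∎

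For nonnegative numbers $\xi_{v\sigma}$, where $v\in V$ and $\sigma\in\Sigma$, consider the rows

$$
\sum_\sigma\xi_{v\sigma}\le1\qquad(v\in V). \tag{4.1}
$$

For a family $H$ of maps $\Sigma\to[D']$, where $D'\le D$, consider also the rows

$$
\sum_{i=1}^{D'}\ \ \sum_{\sigma:\ h(\pi_i(\sigma))=i}\xi_{v_i\sigma}\le1\qquad(\text{every panel, every }h\in H). \tag{4.2}
$$

If $\ell$ satisfies every edge, its incidence vector satisfies all these rows. Indeed, $\pi_i(\ell(v_i))=\ell(v')$ for every $i$, so only the position $i=h(\ell(v'))$ contributes to (4.2).

**LEMMA 3.** *Let the instance be $\delta$-bad. Suppose $\xi$ satisfies* (4.1), *and satisfies* (4.2) *for a $t$-universal family of maps into $[D]$. Then*

$$
\sum_v\omega_v\sum_{\sigma:\ \xi_{v\sigma}>1/t}\xi_{v\sigma}\ \le\ \frac1D+2D^2t^2\delta .
$$

Proof

Let $\Lambda_v=\{\sigma:\xi_{v\sigma}>1/t\}$. By (4.1) it has fewer than $t$ elements. The left side is the expectation, over a random panel, of

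$$
\frac1D\sum_{i=1}^D\sum_{\sigma\in\Lambda_{v_i}}\xi_{v_i\sigma}. \tag{4.3}
$$

This quantity never exceeds 1.

In a clean panel, each element $\gamma$ of $T=\bigcup_i\pi_i(\Lambda_{v_i})$ comes from exactly one position $o(\gamma)$. If $|T|\ge t$, some $h$ agrees with $o$ at $t$ points, and its row (4.2) is violated. Hence $|T|<t$, and some $h$ agrees with $o$ on all of $T$. Its row shows that (4.3) is at most $1/D$. Lemma 2 accounts for the other panels. ∎

We count rows once for both reductions. Each reduction has a fixed $\varepsilon\in(0,1/4)$ and a large parameter $L$. It requires $\delta\le L^{-k}$ for a fixed $k$, and uses $D\le L^{O(1)}$. It has at most two families $H$, each of size at most

$$
|\Sigma|^2e^{(1-\varepsilon)L+o(L)}. \tag{4.4}
$$

*For a bound in terms of $m$*, use (I) with exponent $k+1$. Put $m=N^{\lceil6/\varepsilon\rceil}$ and $L=\ln m$. For large $N$ we have $\delta\le L^{-k}$ and $Q\le2N$, so there are $O(N^3)$ panels. The number of rows is at most $O(N^5)\,m^{1-\varepsilon+o(1)}\le m$. Repeat a row of (4.1) to make it exactly $m$. The construction takes polynomial time.

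*For a bound in terms of $d$*, put $L=\ln d$ and use (II) with $\delta=L^{-k}$. The degrees, $|\Sigma|$ and $Q$ are all $L^{O(1)}$. A vertex of $V$ therefore lies in $L^{O(1)}$ panels. For large $d$, each variable occurs in at most $L^{O(1)}d^{1-\varepsilon+o(1)}\le d$ rows.

**THEOREM 4.** *Fix $\mathcal F$ and $\varepsilon>0$, and suppose* P $\ne$ NP. *No polynomial time algorithm for* B *with curves from $\mathcal F$ has factor $(1-\varepsilon)\rho(m)$ for all large $m$. For each sufficiently large fixed $d$, none has factor $(1-\varepsilon)\rho(d)$ on the problems in which every activity occurs in at most $d$ rows.*

Proof

It suffices to obtain $1-O(\varepsilon)$ in place of $1-\varepsilon$. Let $L$ be $\ln m$ or $\ln d$, and let $\rho$ and $\tau$ be the corresponding values in (1.1). Let $D$ be the least power of two which is at least $\rho/\varepsilon$, and put

$$
t=\lfloor(1-\varepsilon)L/\ln D\rfloor .
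$$

If $R$ is unbounded, then $t/\tau\to1-\varepsilon$, and $R(t)\ge(t/\tau)\rho$ for large $L$. If $R$ is bounded, then $t\to\infty$ and $R(t)/\rho\to1$. In both cases $R(t)\ge(1-2\varepsilon)\rho$ for large $L$. Choose $f$ as in (1.3), so that $tf(1/t)\ge(1-3\varepsilon)\rho$.

Theorem 3 gives a $t$-universal family $H$ of maps into $[D]$. It satisfies (4.4), because $D$ and $t$ are $O(L)$. Require $\delta\le L^{-6}$. The problem is

$$
\max\sum_{v,\sigma}\omega_vx_{v\sigma}\quad\text{subject to (4.1) and (4.2) with }\xi=x,\qquad\sum_{v,\sigma}\omega_vf(x_{v\sigma})\le1,\qquad x\ge0 .
$$

It has form B. If the label cover instance is satisfiable, the incidence vector of a satisfying labeling is feasible and has value 1.

Suppose the instance is $\delta$-bad and $x$ is feasible. For $x_{v\sigma}\le1/t$, concavity gives $x_{v\sigma}\le f(x_{v\sigma})/(tf(1/t))$. By the budget row, these variables contribute at most $1/((1-3\varepsilon)\rho)$ to the objective. By Lemma 3, the others contribute at most $\varepsilon/\rho+O(L^{-2})$. Since $\rho\le L$, the optimum is at most $(1+O(\varepsilon))/\rho$. An algorithm whose factor is smaller than the reciprocal of this bound would distinguish the two cases. ∎

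When every row has economies of scale, a solution may mix activities at many different levels. The next proof shows that, in a $\delta$-bad instance, no mixture does asymptotically better than the single lot size of Theorem 2(b).

**THEOREM 5.** *Fix a rational $\alpha\in(0,1)$ and $\varepsilon>0$, and suppose* P $\ne$ NP. *Consider* C *with every $f_{ij}$ a nonnegative multiple of $x^\alpha$. No polynomial time algorithm has factor $(1-\varepsilon)\kappa_\alpha(\ln m)^\beta$ for all large $m$. For each sufficiently large fixed $d$, none has factor $(1-\varepsilon)\kappa_\alpha(\ln d)^\beta$ on the problems in which every activity occurs in at most $d$ rows.*

Proof

Again it suffices to obtain $1-O(\varepsilon)$, and $L$ is $\ln m$ or $\ln d$. Let $D$ and $D'$ be the least powers of two which are at least $L^{\beta+1}$ and $L^{1/4}$ respectively. Put

$$
K=(1-\varepsilon)L,\qquad t=\lfloor K/\ln D\rfloor,\qquad\theta=L^{-5/4}.
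$$

Let $H$ be a $t$-universal family of maps into $[D]$, given by Theorem 3. Let $H'$ be the family of maps into $[D']$ given by Theorem 3 with this $K$ and with

$$
S=\lceil D'/\theta\rceil=O(L^{3/2}),\qquad G=1+\Big\lceil\frac{\ln(1/\theta)}{\ln(1+\varepsilon)}\Big\rceil=O(\ln L).
$$

Both families satisfy (4.4). Require $\delta\le L^{-3\beta-6}$.

The problem is to maximize $\sum\omega_vx_{v\sigma}$ over $x\ge0$, subject to (4.1) and to (4.2) for both $H$ and $H'$, where now $\xi_{v\sigma}=x_{v\sigma}^\alpha$. In the satisfiable case the optimum is at least 1.

Suppose the instance is $\delta$-bad and $x$ is feasible. We have $x_{v\sigma}=\xi_{v\sigma}^{1+\beta}\le\xi_{v\sigma}$. By (4.1), the variables with $\xi_{v\sigma}<\theta$ contribute at most $\theta^\beta=o(L^{-\beta})$ to the objective. By Lemma 3, those with $\xi_{v\sigma}>1/t$ also contribute $o(L^{-\beta})$.

It remains to treat the lists

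$$
\Lambda_v=\{\sigma:\ \theta\le\xi_{v\sigma}\le1/t\},
$$

each of which has at most $1/\theta$ elements. Their contribution is the expectation, over a random panel, of

$$
J=\frac1{D'}\sum_{i=1}^{D'}\sum_{\sigma\in\Lambda_{v_i}}x_{v_i\sigma}.
$$

Always $J\le1$. By Lemma 2, the panels which are not clean contribute at most $2D^2\theta^{-2}\delta=o(L^{-\beta})$. We claim that every clean panel satisfies

$$
J\le\frac{4t^{-\beta}}{\sqrt{D'}}+\frac{(1+\varepsilon)^{1+\beta}\,(1+1/\sqrt{D'})}{\kappa_\alpha K^\beta}. \tag{4.5}
$$

The first term is $O((\ln L)^\beta L^{-\beta-1/8})$. The claim therefore bounds the optimum by $(1+O(\varepsilon))/(\kappa_\alpha L^\beta)$, which proves the theorem.

Fix a clean panel, and let $T=\bigcup_{i\le D'}\pi_i(\Lambda_{v_i})$. Then $|T|\le S$, and each $\gamma\in T$ comes from one position $i=o(\gamma)$. Let $W_\gamma$ and $X_\gamma$ be the sums of $\xi_{v_i\sigma}$ and of $x_{v_i\sigma}$ over the $\sigma\in\Lambda_{v_i}$ with $\pi_i(\sigma)=\gamma$. Thus $D'J=\sum_\gamma X_\gamma$ and $\theta\le W_\gamma\le1$.

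Round $W_\gamma$ down to a number $w_\gamma$ of the form $\theta(1+\varepsilon)^g$, with $g$ a nonnegative integer. The values of $w_\gamma$ divide $T$ into at most $G$ classes. Since $X_\gamma\le W_\gamma^{1+\beta}$ and $X_\gamma\le t^{-\beta}W_\gamma$, we have

$$
X_\gamma\le(1+\varepsilon)^{1+\beta}w_\gamma^{1+\beta},\qquad X_\gamma\le2t^{-\beta}w_\gamma. \tag{4.6}
$$

For $s\ge0$ define

$$
q_\gamma(s)=\frac{e^{sw_\gamma}}{D'-1+e^{sw_\gamma}},\qquad \Psi(s)=\sum_{\gamma\in T}\Delta_{D'}(q_\gamma(s)).
$$

The number $q_\gamma(s)$ lies in $[1/D',1]$ and depends only on the class of $\gamma$. If $\Psi(s)\le K$, Theorem 3 supplies an $h\in H'$ which agrees with $o$ on at least this fraction of every class. The row (4.2) for $h$ then gives

$$
\sum_\gamma q_\gamma(s)\,w_\gamma\le1. \tag{4.7}
$$

Suppose $\Psi(s)<K$ for all $s$. Letting $s\to\infty$ in (4.7) gives $\sum w_\gamma\le1$, and (4.5) follows from the second inequality in (4.6).

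Otherwise, since $\Psi$ is continuous and $\Psi(0)=0$, there is an $s>0$ with $\Psi(s)=K$. Direct substitution shows that

$$
\Delta_{D'}(q_\gamma(s))=s\,w_\gamma\,q_\gamma(s)-\ln\Big(1+\frac{e^{sw_\gamma}-1}{D'}\Big).
$$

Summing over $T$ and using (4.7), we obtain

$$
\sum_\gamma\ln\Big(1+\frac{e^{sw_\gamma}-1}{D'}\Big)\le s-K. \tag{4.8}
$$

Consider first the $\gamma$ with $e^{sw_\gamma}>\sqrt{D'}$. For these, $q_\gamma(s)\ge1/(2\sqrt{D'})$. By (4.7) their $w_\gamma$ sum to at most $2\sqrt{D'}$, and by (4.6) their $X_\gamma$ sum to at most $4t^{-\beta}\sqrt{D'}$. This gives the first term of (4.5).

Let $\sum'$ denote summation over the remaining $\gamma$. For $0\le y\le1/\sqrt{D'}$ we have $y\le(1+1/\sqrt{D'})\ln(1+y)$. All terms of (4.8) are nonnegative, so

$$
{\sum}'\,(e^{sw_\gamma}-1)\le(D'+\sqrt{D'})(s-K).
$$

Consequently, by (2.2),

$$
{\sum}'\,w_\gamma^{1+\beta}\le(D'+\sqrt{D'})\,(s-K)\,\max_{z>0}\frac{(z/s)^{1+\beta}}{e^z-1}\le\frac{D'+\sqrt{D'}}{\kappa_\alpha K^\beta}.
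$$

The first inequality in (4.6) now gives the second term of (4.5). ∎

**COROLLARY.** *Fix a rational $q>1$ and $\varepsilon>0$. Consider maximizing $\|\xi\|_q$ over a bounded polyhedron $\{\xi\ge0:A\xi\le b\}$ with $m$ rows, $A\ge0$ and $b>0$. Put*

$$
r_q(m)=\kappa_{1/q}^{1/q}\,(\ln m)^{1-1/q}.
$$

*The factor $(1+\varepsilon)r_q(m)$ is attainable in polynomial time for all large $m$. The factor $(1-\varepsilon)r_q(m)$ is not, unless* P = NP.

Proof

The substitution $x_j=\xi_j^q$ turns the maximization of $\|\xi\|_q^q$ into C with $\alpha=1/q$ and $\beta=q-1$. Apply Theorem 2(b) and take $q$th roots.

Conversely, the problems built for Theorem 5 maximize $\sum\omega_v\xi_{v\sigma}^q$ subject to nonnegative linear rows in $\xi$. Rescale $\xi_{v\sigma}$ by a rational approximation to $\omega_v^{1/q}$. This removes the weights and changes the gap by a factor arbitrarily close to 1. ∎

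## 5. AN EXAMPLE

The following problem of form B shows, without any complexity assumption, that the factor of Theorem 2(a) is asymptotically the worst ratio between C1 and the true optimum.

Let $D$ be a prime power, let $t\ge2$ be an integer, and let $f$ be a cost curve with $f(1)=1$. There is one activity for each point of the $t$-dimensional affine space over the field with $D$ elements, and one resource for each hyperplane $P$:

$$
\max\sum_jx_j\quad\text{subject to:}\quad\sum_{j\in P}x_j\le1\ \ (\text{all }P),\qquad\sum_jf(x_j)\le D,\qquad x\ge0.
$$

There are at most $2D^t$ rows, and every $u_j$ is 1. A hyperplane has $D^{t-1}$ points, so $y_j=D^{1-t}$ is feasible for C1 and $Z=D$.

Any $t$ points lie in a common hyperplane. In a feasible solution the $t$ largest levels therefore sum to at most 1, and every other level is at most $1/t$. Those other activities have average cost at least $tf(1/t)$. The optimum is thus at most

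$$
1+\frac D{t\,f(1/t)} .
$$

For instance, with $f(x)=\sqrt x$, $t=4$ and $D=16$, the chords promise 16 while no feasible solution is worth more than 9. Each activity could reach its efficient scale alone, but the shared resources hold all but a few of them to a fraction $1/t$ of it. With $D$, $t$ and $f$ chosen as in Theorem 4, the example has at most $m$ rows for large $m$, and the ratio of $Z$ to the optimum is at least $(1-O(\varepsilon))\rho(m)$.

Table 1 lists the leading terms of the best factors for several families $\mathcal F_\alpha$, assuming P $\ne$ NP. Here $L$ is $\ln m$ or $\ln d$, and $\kappa_\alpha$ is rounded to two decimals.

**Table 1**

| $\alpha$ | One budget (B) | Economies of scale in every row (C) |
|---|---|---|
| $0$ | $L/\ln L$ | not treated |
| $1/3$ | $(1.5L/\ln L)^{2/3}$ | $4.75\,L^{2}$ |
| $1/2$ | $(2L/\ln L)^{1/2}$ | $6.18\,L$ |
| $3/5$ | $(2.5L/\ln L)^{2/5}$ | $5.25\,L^{2/3}$ |
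| $4/5$ | $(5L/\ln L)^{1/5}$ | $2.88\,L^{1/4}$ |
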